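# A Short Proof of the Sample Complexity Bounds for Language Generation with Noise, Prompts, and Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In uniform language generation, a learner reads examples from an unknown member of a collection of languages and, after a fixed number of them, must keep producing new strings of that language. Butoi and Cotterell recently bounded this number for finite collections of regular, locally threshold testable (LTT), and partially-ordered (PO) languages under noise, prompting, or feedback. They also showed that no bound is computable for context-free languages. Their proofs treat the three settings separately and import two technical lemmas from earlier work. We give a short proof that covers all settings at once and needs neither lemma. The upper bounds follow by counting the states on one path of an automaton. Uncomputability follows by iterating one injective finite transducer. The argument also gives more: the LTT exponent drops from quintic to quadratic, and uncomputability holds for every feedback budget $f$ with only $f+2$ languages, which is optimal.

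## 1 Introduction

Gold (1967) asked when a language can be identified from a stream of its strings. Kleinberg and Mullainathan (2024) asked only that the learner eventually produce unseen strings of the language, and showed that this is possible for every countable collection. In *uniform* generation, characterized by Li et al. (2025), the learner must succeed after a number of examples that depends on the collection alone.

How large is this number? For finite collections, Arenas et al. (2026) showed that it can be doubly exponential for regular languages, is at most singly exponential for LTT languages, and has no computable bound for context-free languages. Butoi and Cotterell (2026) added PO languages and extended all four results to noisy examples, prompts, and membership queries. Their main result is the classification in their Table 1, which we restate below.

Their proof gives a characterization of generatability for each setting, a quotient construction for each of the three finite-state classes, and three undecidability reductions. It also relies on two lemmas of Arenas et al. (2026). One bounds the length of the strings in a finite LTT language (Lemma 5.2), and the other encodes a Turing machine in two grammars (Lemma 3.2).

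We prove the whole classification from four short propositions. Beyond elementary automata theory, we use only the two textbook facts in §2.3. Our contributions are: (i) one proof of all the upper bounds, which allows noise, prompts, and feedback together and constructs no quotients (§4); (ii) a direct quadratic length bound for LTT languages (§4); and (iii) one self-contained reduction that gives all the uncomputability results (§5). The origins of the ingredients are discussed in §A.

**Table 1:** Sample bounds for $n$ languages of size at most $s$ over $\alpha\ge2$ letters, with noise level $k$ and feedback budget $f\le n-2$. We write $d=n-f$ and $g(r)=3r(r^2+1)^2$. The four middle columns are those of Butoi and Cotterell (2026); parentheses give the parameters used in their reductions.

| Class | Base ($B$) | Noise | Prompts | Feedback | Theorem 1 (all together) |
|---|---|---|---|---|---|
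| Regular | $\alpha^{s^n}$ | $B+kn$ | $B$ | $\alpha^{s^d}$ | $\alpha^{s^d}+kd$ |
| PO | $\alpha^{n(s-1)+1}$ | $B+kn$ | $B$ | $\alpha^{d(s-1)+1}$ | $\alpha^{d(s-1)+1}+kd$ |
| LTT | $\alpha^{g(sn)}$ | $B+kn$ | $\alpha^{g(2sn)}$ | $\alpha^{g(sd)}$ | $\alpha^{(sd)^2}+kd$ |
| Context-free | uncomputable ($n=2$) | uncomputable ($n=2$) | uncomputable ($n=2$) | uncomputable ($n=4$, $f=1$) | uncomputable for each $n\ge f+2$ |

## 2 Preliminaries

Languages are sets of strings over a finite alphabet $\Sigma$. We write $\varepsilon$ for the empty string and $|y|_w$ for the number of occurrences of $w$ as a substring of $y$. The **quotient** of a set $X$ by a string $p$ is $X^p=\{x: px\in X\}$.

### 2.1 Regular and partially-ordered languages

A regular language has **size** at most $s$ if a nondeterministic finite automaton (NFA) with at most $s$ states accepts it. An NFA is **partially ordered** if no path returns to a state after moving to a different one. A **PO language** of size at most $s$ is one accepted by such an NFA with at most $s$ states. The **product** of several NFAs runs them side by side and accepts the intersection of their languages.

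### 2.2 Locally threshold testable languages

A **profile** consists of two strings $Pr$ and $Su$ and finitely many constraints $(w,\theta c)$, where $w$ is a string, $\theta\in\{<,\le,=,\ge,>\}$, and $c\in\mathbb N$. A string $y$ satisfies the profile if it begins with $Pr$, ends with $Su$, and has $|y|_w\mathrel{\theta}c$ for every constraint. The size of a profile is its written length, with thresholds in unary. We use only that this is at least

$$1+|Pr|+|Su|+\sum_{(w,\theta c)}\bigl(|w|+c+1\bigr).\tag{1}$$

An **LTT language** of size at most $s$ is a finite union of languages, each defined by a profile of size at most $s$.

### 2.3 Context-free languages and counter machines

A **finite transducer** is an NFA whose transitions carry an input string and an output string. It maps the input of each accepting path to the output of that path.

**Fact 1** (see Berstel, 1979). *Given a context-free grammar for a language and a finite transducer, one can compute a context-free grammar for the image of the language under the transducer.*

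A **two-counter machine** is a finite directed graph with a start state and a different halt state. Each edge increments a counter, decrements a positive counter, or checks that a counter is zero. The machine is deterministic: at most one edge is enabled at any time, and none leaves the halt state.

**Fact 2** (Minsky, 1967, Ch. 14). *It is undecidable whether a two-counter machine halts when started with both counters zero.*

By appending two loops that empty the counters, we may assume that a machine can halt only with both counters zero.

## 3 Uniform generation with noise, prompts, and feedback

**The setup.** A **setting** $(k,\mathcal P,f)$ consists of a noise level $k\ge0$, a nonempty set $\mathcal P$ of strings called prompts, and a feedback budget $f\ge 0$. Let $\mathcal C$ be a collection of $n$ distinct infinite languages. An adversary picks a target $K\in\mathcal C$ and a sequence $x_1,x_2,\dots$ that contains all of $K$ and has at most $k$ entries outside $K$. Put $S_t=\{x_1,\dots,x_t\}$.

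At step $t$, a deterministic learner receives $x_t$ and a prompt $p\in\mathcal P$. It may then ask whether strings of its choice belong to $K$. The answers are truthful, and at most $f$ queries are allowed in the whole game. Finally, it outputs a string $y$.

**Definition 1.** The collection $\mathcal C$ is **$m$-generatable** in the setting $(k,\mathcal P,f)$ if some learner, against every adversary, achieves $py\in K\setminus S_t$ at every step at which $|S_t^p|\ge m$.

The base, noisy, prompted, and feedback settings of Butoi and Cotterell (2026) are $(0,\{\varepsilon\},0)$, $(k,\{\varepsilon\},0)$, $(0,\mathcal P,0)$, and $(0,\{\varepsilon\},f)$. Since $r^2\le g(r)$, the next theorem implies every entry of Table 1.

**Theorem 1.** *Fix a setting $(k,\mathcal P,f)$ and an integer $n\ge f+2$, and let $d=n-f$.*

*(a) Let $|\Sigma|\ge2$. Every collection of $n$ infinite languages of size at most $s$ is $(|\Sigma|^{\ell}+kd)$-generatable, where*

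$$\ell=\begin{cases}s^d&\text{for regular languages,}\\ d(s-1)+1&\text{for PO languages,}\\ (sd)^2&\text{for LTT languages.}\end{cases}$$

*(b) No algorithm, given context-free grammars for $n$ distinct infinite languages, always returns an $m$ for which their collection is $m$-generatable. This holds even under the promise that $L^p$ is infinite for each of the languages $L$ and each $p\in\mathcal P$.*

In (b), the alphabet is part of the input. The promise is the assumption that Butoi and Cotterell make in their prompted setting; part (a) does not need it.

## 4 Sample complexity of generation for regular, PO, and LTT languages

One learner serves in all settings.

**Proposition 1.** *Suppose that, for every $p\in\mathcal P$ and every nonempty $\mathcal D\subseteq\mathcal C$ with $|\mathcal D|\le d$, the set $\bigcap_{L\in\mathcal D}L^p$ is infinite or has fewer than $B$ strings. Then $\mathcal C$ is $(B+kd)$-generatable.*

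*Proof.* The learner asks its queries at the first step. While queries remain and two languages agree with all answers so far, it asks about a string that lies in exactly one of the two. Each answer rules out a language, so at most $d$ languages survive.

At step $t$, let $\mathcal D$ consist of the survivors that miss at most $k$ strings of $S_t$. Then $K\in\mathcal D$, and all but at most $kd$ strings of $S_t$ lie in every member of $\mathcal D$. If $|S_t^p|\ge B+kd$, then $\bigcap_{L\in\mathcal D}L^p$ has at least $B$ strings, so it is an infinite subset of $K^p$. The learner outputs one of its strings outside $S_t^p$. ∎

For a fixed collection of decidable languages, this learner is an algorithm. It stores finitely many query strings and, once the threshold is reached, finds its output by search.

It remains to bound the finite intersections. To pump a string, we do not need a small automaton. It is enough that one accepting path visits few distinct states.

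**Proposition 2.** *Let $\mathcal D$ be a nonempty set of at most $d$ languages of size at most $s$ from one of the three classes, and let $\ell$ be as in Theorem 1(a). For any string $p$, if $\bigcap_{L\in\mathcal D}L^p$ contains a string $x$ with $|x|\ge\ell$, then it is infinite.*

*Proof.* In each case we give an automaton that accepts $px$, accepts only strings of $\bigcap_{L\in\mathcal D}L$, and visits at most $\ell$ distinct states on any path. This suffices. On an accepting path for $px$, two of the last $|x|+1$ states coincide, and repeating the cycle between them gives infinitely many accepted strings that begin with $p$.

*Regular languages.* The product automaton has at most $s^d$ states.

*PO languages.* Along a path of the product, each coordinate changes at most $s-1$ times. So the path visits at most $d(s-1)+1$ states.

*LTT languages.* For each language in $\mathcal D$, choose one of its profiles that $px$ satisfies. The chosen profiles have total size at most $r=sd$. Let $W$ be the set of all prefixes of their strings $Su$ and their constraint strings $w$. After reading $y$, the automaton stores:

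- the set $\mu(y)$ of strings in $W$ that are suffixes of $y$;
- a counter $\min(|y|_w,\,c+1)$ for each constraint $(w,\theta c)$;
- a counter $\min(|y|,|Pr|)$ for each $Pr$.

These data can be updated on reading a letter $\sigma$. Since $W$ is closed under prefixes, $\mu(y\sigma)$ consists of $\varepsilon$ and the strings $u\sigma\in W$ with $u\in\mu(y)$. The number of occurrences of $w$ grows by one exactly when $w\in\mu(y\sigma)$.

While the counter for $Pr$ has a value $j<|Pr|$, we allow only the $(j+1)$st letter of $Pr$ to be read. A state is accepting if each such counter is full, each $Su$ lies in $\mu(y)$, and each constraint holds for its counter. Capping a count at $c+1$ does not affect its comparison with $c$. Hence the automaton accepts exactly the strings that satisfy all the chosen profiles.

The set $\mu(y)$ is determined by its longest element, so by (1) it takes at most $|W|\le r$ values. The counters never decrease, and by (1) their caps sum to at most $r-1$. So the vector of counters takes at most $r$ values along a path, and the path visits at most $r^2$ states. ∎

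*Proof of Theorem 1(a).* By Proposition 2, a finite set $\bigcap_{L\in\mathcal D}L^p$ with $1\le|\mathcal D|\le d$ contains only strings shorter than $\ell$. There are fewer than $|\Sigma|^\ell$ such strings. Apply Proposition 1 with $B=|\Sigma|^\ell$. ∎

## 5 Sample complexity of generation for context-free languages

We first describe collections on which queries are of little use, and then build one from a counter machine.

**Definition 2.** Languages $L_1,\dots,L_n$ form a **sunflower** with **core** $X$ if $L_i\cap L_j=X$ whenever $i\ne j$.

**Proposition 3.** *Let $\mathcal C$ be a sunflower of $n\ge f+2$ infinite languages with a finite nonempty core $X$. If $\mathcal C$ is $m$-generatable in the setting $(k,\mathcal P,f)$, then $m>|X^p|$ for every $p\in\mathcal P$.*

*Proof.* Present the strings of $X$ one at a time, always with prompt $p$, and answer a query with "yes" exactly when the queried string is in $X$. Let $y$ be the output at the last of these steps.

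A string outside $X$ lies in at most one language, so each answer contradicts at most one language. Hence two languages $L,L'$ agree with all the answers, and the play so far extends to a valid noiseless play for either target. If $m\le|X^p|$, the output must be correct for both. Then $py\in(L\cap L')\setminus X=\emptyset$, which is impossible. ∎

To obtain sunflowers, observe that if $F$ is an injective partial map, then two different iterates $F^i$ and $F^j$ can agree only at periodic points of $F$. We choose $F$ so that its only possible periodic point is the halting run of a machine, and encode the graphs of its iterates as context-free languages.

**Proposition 4.** *Given a two-counter machine and $n\ge 2$, one can compute context-free grammars for languages $A_1,\dots,A_n$ that form a sunflower with a finite core $X$. If the machine halts after $N$ steps, then $|X|\ge2^N$.*

*Proof.* Write a pair of counter values $(i,j)$ as $a^ib^j$. Each edge $\tau$ of the machine then acts as an injective partial map on $a^*b^*$: it inserts a letter, deletes a letter, or checks that a letter is absent. Let $\Gamma$ be the alphabet consisting of $a$, $b$, and the edges.

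*The map.* Consider strings

$$u=v_0\,\tau_1\,v_1\,\tau_2\cdots\tau_N\,v_N,$$

where $\tau_1\cdots\tau_N$ is any path in the graph from the start state to the halt state, and the blocks $v_j\in a^*b^*$ are arbitrary. Let $F$ move each block across the next edge:

$$F(u)=v_0'\,\tau_1\,v_1'\,\tau_2\cdots\tau_N\,v_N',\qquad v_0'=\varepsilon,\quad v_j'=\tau_j(v_{j-1}).$$

We define $F(u)$ only when $u$ has this form, $v_N=\varepsilon$, and every $\tau_j(v_{j-1})$ is defined. The map $F$ is injective, because it preserves the path and each $\tau_j$ is injective.

A finite transducer computes $F$. It guesses the next edge and writes it, copies the current block while applying the operation of that edge, and checks its guess on reaching the edge in the input. Its finite control also checks the form of $u$ and that the input ends with $\tau_N$.

*Periodic points.* If the machine halts, let $\rho$ be its run, written in the form above. Then $F(\rho)=\rho$.

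Conversely, suppose $F^q(u)=u$ for some $q\ge1$, so that all iterates of $F$ are defined at $u$. By induction on $j$, block $j$ of $F^t(u)$ equals $\tau_j(\cdots\tau_1(\varepsilon)\cdots)$ for every $t>j$. Take $t$ to be a multiple of $q$ greater than $N$. Then $u=F^t(u)$ is a valid run from zero counters to the halt state. So the machine halts and, by determinism, $u=\rho$.

*The languages.* Give each letter $\sigma\in\Gamma$ a new copy $\bar\sigma$. A **mirror** of $u$ is any string obtained by reversing $u$ and putting bars on some of its letters. Each $u$ has $2^{|u|}$ mirrors, and a mirror determines $u$. For $i\ge0$, let

$$A_i=\{\,z\,\#\,F^i(u)\;:\;u\in\Gamma^*,\ F^i(u)\text{ is defined},\ z\text{ is a mirror of }u\,\}.$$

The language $A_0$ is generated by the rules $S\to\sigma S\sigma\mid\bar\sigma S\sigma\mid\#$, for $\sigma\in\Gamma$. The language $A_{i+1}$ is the image of $A_i$ under the transducer that copies its input through $\#$ and applies $F$ to the rest. By Fact 1, we can compute grammars for $A_1,\dots,A_n$.

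Let $i<j$. The left half of a string in $A_i\cap A_j$ determines a string $u$ with $F^i(u)=F^j(u)$. Injectivity gives $F^{j-i}(u)=u$, so the machine halts and $u=\rho$. Conversely, $z\#\rho$ lies in every $A_i$ whenever $z$ is a mirror of $\rho$. The languages therefore form a sunflower. Its core is empty if the machine does not halt, and has $2^{|\rho|}\ge2^N$ strings if it halts after $N$ steps. ∎

*Proof of Theorem 1(b).* Fix $p\in\mathcal P$. Given a two-counter machine, take $A_1,\dots,A_n$ and $X$ from Proposition 4. Let $\Sigma$ consist of the letters of that construction, the letters of the prompts, and new letters $e_1,\dots,e_n$. Put

$$L_i=pA_i\cup\Sigma^*e_i.$$

These languages are distinct and context-free, and all their quotients are infinite. No string of $pA_j$ ends in a new letter, so they form a sunflower with core $pX$.

Suppose an algorithm returns a valid bound $m$ for this collection. If the machine halts after $N$ steps, Proposition 3 gives $m>|X|\ge2^N>N$. Running the machine for $m$ steps therefore decides whether it halts, contradicting Fact 2. ∎

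The condition $n\ge f+2$ cannot be weakened. With at most $f+1$ languages, the queries in the proof of Proposition 1 identify the target, and no examples are needed.

## 6 Discussion and conclusion

Each extension enters the upper bound at one point. Feedback removes $f$ languages, noise costs $k$ examples for each language that remains, and a prompt only fixes the part of a path in which we look for a cycle. For regular and PO languages, the count of states is the known one, and the saving comes from dropping the characterizations and quotient constructions around it. For LTT languages, the same kind of count replaces both the imported length lemma and the analysis of quotients of profiles.

For context-free languages, one sunflower replaces the imported Turing machine encoding and the three reductions built on it. It can have any number of members, so feedback needs no separate construction.

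The worst-case examples of Butoi and Cotterell (2026) for PO and LTT languages are also sunflowers, and §B derives their lower bounds from Proposition 3. We do not revisit their doubly exponential lower bound for regular languages or their closure dimensions for infinite collections, neither of which is part of Table 1.

## A Related work

**Learners and adversaries.** Generating from the intersection of the consistent languages goes back to Kleinberg and Mullainathan (2024) and Li et al. (2025), and its noisy version to Raman and Raman (2025). Feedback was studied by Charikar and Pabbaraju (2024) and, with a total budget, by Bai et al. (2026). Proposition 1 combines the noisy learner with the query strategy of Butoi and Cotterell (2026). Proposition 3 adapts the adversary that Angluin (1988) used for lower bounds in query learning. Butoi and Cotterell argue in the same way for their LTT example with feedback.

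**Length bounds.** The regular case of Proposition 2 is the argument of Arenas et al. (2026). The PO case is the depth argument of Masopust and Krötzsch (2021), as applied by Butoi and Cotterell. In the LTT case, $\mu(y)$ is the state of the string-matching automaton of Aho and Corasick (1975).

**Encoding computations.** Comparing a string with a reversed image in a grammar is a device of Bar-Hillel et al. (1961). Hartmanis (1967) encoded computations in the intersection of two context-free languages. Engelfriet and Rozenberg (1980) represented recursively enumerable languages through fixed points of finite-state maps. Our barred letters play the role of the two delimiters that Arenas et al. (2026) use to enlarge an intersection. We are not aware of an earlier use of the iterates of one injective transducer to build context-free sunflowers.

## B Further consequences

Nothing in this appendix is needed for Theorem 1.

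**Arbitrary finite collections.** Butoi and Cotterell (2026) also state a generic bound for each of noise, prompts, and feedback (their Theorems 3–5). These are special cases of Proposition 1. Their noise theorem assumes only that $\mathcal C$ is $B$-generatable in the base setting, but this implies the hypothesis of Proposition 1 for $\mathcal P=\{\varepsilon\}$. Indeed, suppose a subcollection had a finite intersection $X$ with $|X|\ge B$. After seeing $X$, the learner would have to output a string that lies in every member of the subcollection and outside $X$.

**Lower bounds.** Let $\mathcal P=\{\varepsilon\}$. Two infinite languages $L_1,L_2$ with a finite nonempty intersection $X$ form a sunflower, so they are not $|X|$-generatable without feedback. At noise level $k$, they are not even $(|X|+2k)$-generatable. To see this, present $X$ and then $k$ strings from each $L_i\setminus X$. Both targets remain possible, so a correct output would have to be an unseen string of $X$. We apply this to two examples of Butoi and Cotterell.

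*PO languages.* Over $\{a,b\}$, the languages $\{x:|x|_a<s\}$ and $\{x:|x|_b<s\}$ are PO of size at most $s$. Their intersection $X$ has $\binom{2s}{s}-1$ strings. Indeed, each string with exactly $s$ copies of each letter, other than $b^sa^s$, has a last occurrence of $ab$. It thus has a unique form $x\,ab\,b^ia^j$, and sending it to $x$ is a bijection onto $X$. The pair is therefore not $\bigl(\binom{2s}{s}-1+2k\bigr)$-generatable at noise level $k$.

*LTT languages.* Over $\{1,\dots,n\}$, let $L_i$ consist of the strings in which every letter other than $i$ occurs exactly once. Each $L_i$ is defined by a profile of size $O(n)$, and these languages form a sunflower whose core is the set of $n!$ permutations. By Proposition 3, the collection is not $n!$-generatable with $f\le n-2$ queries. Without queries, any two of its languages form a collection that is not $(n!+2k)$-generatable at noise level $k$.
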